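# A SHORT PROOF THAT TRAINING A 3-NODE NEURAL NETWORK IS NP-COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Blum and Rivest proved that it is NP-complete to decide whether a network of three linear threshold nodes can fit a given set of Boolean examples. Their argument first treats an output node that computes AND, and then adds a gadget to exclude the other output functions. We give a one-step reduction that needs no such gadget. The positive examples are pieces of rows of a square grid, the negative examples are their transposes, and correctness comes from adding up a $3\times3$ block of weights in two ways. The same examples show that training stays hard when the two hidden nodes share a single vector of $\pm1$ weights, a result for which Blum and Rivest used a second reduction.

**Keywords:** Neural networks, NP-completeness, training, threshold functions, set-splitting, double counting.

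## 1 INTRODUCTION

A single threshold node can be fitted to data by linear programming. Blum and Rivest (1992) showed that with two hidden nodes and one output node the problem is already NP-complete, even on Boolean inputs. This paper gives a simpler proof of their theorem.

The awkward feature of the problem is that the trainer also chooses the output node. Examples that are hard to fit with an AND of two threshold functions may be easy to fit with an OR. The original proof closes this escape by adding special examples. We instead use a training set in which the two labels play symmetric roles, so that switching from AND to OR gains the trainer nothing.

### 1.1 Previous work

Judd (1990) proved that training is hard when the architecture is part of the input. Megiddo (1988) proved that separating rational points by two hyperplanes is hard. The proof of Blum and Rivest is the closest to ours, and is the simplest earlier proof of the full theorem that we know. It has three steps.

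1. The possible output functions are sorted into geometric cases.
2. Set-Splitting is reduced to the AND case, in the style of Kearns, Li, Pitt, and Valiant (1987). The unit vectors are labeled negative. The origin and the indicator vectors of the sets are labeled positive.
3. Six points in three new dimensions are added. One checks that they exclude the other cases, and that the weights from step 2 extend to them.

Short treatments of step 2 appear in lecture notes (Klivans, 2005; Blum, 2018), but that step alone does not prove the theorem. Its negative examples are exactly those containing a single 1, so the network "$\sum x_i<\frac12$ or $\sum x_i>\frac32$" fits them whether or not the sets can be split.

Later work has pursued stronger statements. Kuhlmann (2000) treats wider networks with general output nodes. Khot and Saket (2008) and Ghoshal and Saket (2019) prove hardness of approximate fitting by any function of constantly many halfspaces, using much heavier tools. None of these results is used here.

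We borrow three ideas from Blum and Rivest: starting from Set-Splitting, reading a splitting off the hidden nodes, and turning a splitting into two parallel planes with $\pm1$ coefficients (their Appendix A). Our Fact 1 is an instance of the classical asummability property of threshold functions (Elgot, 1961). Playing rows against columns to violate that property is familiar from the magic-square games of Taylor and Zwicker (1995). What we believe to be new is the symmetric training set and the proof it allows.

### 1.2 Our results

We prove the theorem at full strength: the inputs are Boolean, and all three nodes may have arbitrary weights and thresholds. The training set is given by a one-line rule, and its analysis uses two facts with proofs of a few lines each. There is no list of output functions, no intermediate AND problem, and no counterpart of step 3.

The same reduction also gives the results of Blum and Rivest on AND outputs and on restricted weights (their Theorems 2 and 8). Moreover, every example has exactly three 1's. The price is size: a Set-Splitting instance on $k$ elements yields $k^2$ inputs, where the original reduction yields $k+3$.

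## 2 THE TRAINING PROBLEM AND THE NETWORK CONSIDERED

A *threshold node* with real weight vector $a$ and threshold $a_0$ maps $x$ to $+1$ if $a\cdot x>a_0$, and to $-1$ otherwise. The *3-Node Network* has two hidden threshold nodes $N_1,N_2$ and an output threshold node $N_3$. On $x\in\{0,1\}^n$ it computes $N_3(N_1(x),N_2(x))$. It *accepts* $x$ if this value is $+1$, and *rejects* $x$ otherwise.

**Definition 1** *An instance of the* training problem *is a list of points of $\{0,1\}^n$, each labeled positive or negative. The question is whether some choice of weights and thresholds* fits *the list, meaning that the network accepts every positive example and rejects every negative one.*

This problem is in NP. A certificate lists the values of $N_1$ and $N_2$ on each example, and so prescribes finitely many inputs and outputs for each of the three nodes. By scaling, a node can meet its prescription exactly when the following system in $(a,a_0)$ is feasible:

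$$a\cdot x\ge a_0+1 \ \text{ where $+1$ is prescribed},\qquad a\cdot x\le a_0 \ \text{ where $-1$ is prescribed}.$$

Rational linear programs can be solved in polynomial time (Khachiyan, 1979), so the certificate can be checked in polynomial time.

## 3 TRAINING THE 3-NODE NETWORK IS NP-COMPLETE

**Theorem 1 (Blum and Rivest)** *It is NP-complete to decide whether the 3-Node Network can fit a given list of Boolean examples.*

The idea is to cover a grid with small blocks of examples, each of which needs both hidden nodes. Neither node can then be constant on a block. But one hidden node is always constant on all the examples of one label. In every block it must therefore vary on the examples of the other label, and this variation splits the sets.

### 3.1 The geometric point of view

Index the inputs by the cells of a grid $S\times S$, and identify a Boolean input vector with the set of cells where it is 1. For three-element sets $c,d\subseteq S$, the *block* $c\times d$ has three *rows* $\{i\}\times d$, for $i\in c$, and three *columns* $c\times\{j\}$, for $j\in d$. Each row and each column is an input vector.

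**Fact 1** *No threshold node takes one value on all three rows of a block and the other value on all three columns.*

**Proof:** The rows partition the block, and so do the columns. The sum of the node's nine weights in the block would thus be both greater than $3a_0$ and at most $3a_0$. ■

**Fact 2** *In any 3-Node Network, some hidden node is constant on the accepted inputs or constant on the rejected inputs.*

**Proof:** Let the network accept when $\alpha N_1+\beta N_2>\gamma$, with the hidden nodes numbered so that $|\alpha|\ge|\beta|$. Whenever the sum $\alpha N_1+\beta N_2$ is nonzero it has the sign of $\alpha N_1$, so its sign determines $N_1$. If $\gamma\ge0$, the sum is positive on every accepted input. If $\gamma<0$, it is negative on every rejected input. ■

### 3.2 Set-splitting

A coloring $\sigma:S\to\{-1,+1\}$ *splits* a subset of $S$ if it is not constant on that subset. We reduce from the following standard NP-complete problem (Lovász, 1973; Garey and Johnson, 1979, problem SP4).

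> Given a finite set $S$ and a nonempty collection $C$ of three-element subsets of $S$, is there a coloring that splits every member of $C$?

(Garey and Johnson state this for sets of *at most* three elements. The two forms are equivalent. A set with fewer than two elements can never be split. A pair $\{u,v\}$ can be replaced by $\{u,v,x\}$, $\{u,v,y\}$, $\{u,v,z\}$, $\{x,y,z\}$ with $x,y,z$ new, since these can all be split exactly when $u$ and $v$ have different colors.)

### 3.3 The proof

**Proof of Theorem 1:** Membership in NP was shown in Section 2. Given $S$ and $C$, use the grid $S\times S$, and for every $i\in S$ and $c\in C$,

$$\boxed{\ \text{label }\ \{i\}\times c\ \text{ positive and }\ c\times\{i\}\ \text{ negative.}\ }$$

These $2|S||C|$ examples can be written down in polynomial time. For any $c,d\in C$, the rows of the block $c\times d$ are positive examples and its columns are negative examples. We claim that $C$ can be split if and only if the network can fit the examples.

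($\Rightarrow$) Let $\sigma$ split every member of $C$. In both hidden nodes, give cell $(i,j)$ the weight $\sigma(j)$. A positive example $\{i\}\times c$ then has total weight $\sum_{j\in c}\sigma(j)=\pm1$. A negative example $c\times\{i\}$ has total weight $3\sigma(i)=\pm3$ (see Figure 1).

Give $N_1$ the threshold $-2$ and $N_2$ the threshold $2$. Then $N_1-N_2$ equals $2$ on positive examples and $0$ on negative ones, so the output node that accepts when $N_1-N_2>1$ completes the fit.

$$\begin{array}{ccc|c}
+1&+1&-1&+1\\
+1&+1&-1&+1\\
+1&+1&-1&+1\\ \hline
+3&+3&-3&
\end{array}$$

*Figure 1: The weights in a block $c\times d$ when $d$ is split, with row and column totals.*

($\Leftarrow$) Suppose a network fits the examples, and fix any $c\in C$. By Fact 2, some hidden node, say $N_1$, is constant on all the examples of one label. Assume that this label is positive, and define

$$\sigma(j)=N_1(c\times\{j\})\qquad(j\in S).$$

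Suppose $\sigma$ fails to split some $d\in C$. Then $N_1$ is constant on the columns of the block $c\times d$. It is also constant on the rows, since they are positive examples. By Fact 1 the two constants agree, so on these six examples the output depends on $N_2$ alone. The rows are accepted and the columns rejected, so $N_2$ takes one value on all three rows and the other on all three columns. This contradicts Fact 1. Hence $\sigma$ splits every member of $C$.

If the label is negative, the same argument applies with rows and columns exchanged, using $\sigma(j)=N_1(\{j\}\times c)$ and the block $d\times c$. ■

## 4 OTHER HARD NETWORKS

The direction ($\Leftarrow$) applies to every 3-Node Network, while ($\Rightarrow$) produces a very special one. Training is therefore NP-hard under any restriction that the special network obeys.

### 4.1 Shared weights and unit weights

**Theorem 2** *Training remains NP-complete if any or all of the weights of $N_1$ must equal the corresponding weights of $N_2$, and any or all weights must lie in $\{-1,+1\}$.*

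**Proof:** In the network built in ($\Rightarrow$), the hidden nodes have the same weight vector and every weight is $\pm1$. This gives hardness.

For membership in NP, extend the certificate of Section 2 by the values of the weights that must be $\pm1$. The remaining conditions are linear equations and linear inequalities, some of them strict. To test them, give the strict inequalities a common slack $t\le1$, maximize $t$ by linear programming, and check that the maximum is positive. ■

### 4.2 AND output

**Theorem 3** *Training remains NP-complete if $N_3$ must compute AND.*

**Proof:** In ($\Rightarrow$), negate the weights and threshold of $N_2$. Both hidden nodes now output $+1$ exactly when the original total weight lies strictly between $-2$ and $2$, so their AND fits the examples. For membership in NP, use the certificate of Section 2 and check the output node directly. ■

Blum and Rivest state this last result for $O(n)$ examples on $n$ inputs. That form follows by appending inputs that are 0 in every example.

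## 5 CONCLUSIONS

The hardness of training the 3-Node Network follows from a training set whose labels are exchanged by transposition, together with the equality of the row total and the column total of a block. The symmetry does the job of the original gadget, and one list of examples serves for the unrestricted, restricted, and AND networks.

We have not revisited the results of Blum and Rivest on wider networks, approximation, or XOR outputs. Fact 2 fails when the output node computes XOR, which is not a threshold function. We do not know whether the examples of Section 3.3 also give a valid reduction for that network.

## References

[1] Blum, A. (2018). Computational hardness of learning. Lecture notes for TTIC 31250, May 2.

[2] Blum, A. L. and Rivest, R. L. (1992). Training a 3-node neural network is NP-complete. *Neural Networks*, 5:117–127.

[3] Elgot, C. C. (1961). Truth functions realizable by single threshold organs. In *Switching Circuit Theory and Logical Design*, pages 225–245. AIEE.

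[4] Garey, M. and Johnson, D. (1979). *Computers and Intractability: A Guide to the Theory of NP-Completeness.* W. H. Freeman.

[5] Ghoshal, S. and Saket, R. (2019). Hardness of learning DNFs using halfspaces. arXiv:1911.06358.

[6] Judd, J. S. (1990). *Neural Network Design and the Complexity of Learning.* MIT Press.

[7] Kearns, M., Li, M., Pitt, L., and Valiant, L. (1987). On the learnability of Boolean formulae. In *Proceedings of the 19th ACM Symposium on Theory of Computing*, pages 285–295.

[8] Khachiyan, L. G. (1979). A polynomial algorithm in linear programming. *Soviet Mathematics Doklady*, 20:191–194.

[9] Khot, S. and Saket, R. (2008). On hardness of learning intersection of two halfspaces. In *Proceedings of the 40th ACM Symposium on Theory of Computing*.

[10] Klivans, A. (2005). Hardness results for learning intersection of halfspaces. Lecture 11 of CS 395T, University of Texas at Austin (scribe J. Brickell).

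[11] Kuhlmann, C. (2000). Hardness results for general two-layer neural networks. In *Proceedings of the 13th Annual Conference on Computational Learning Theory*.

[12] Lovász, L. (1973). Coverings and colorings of hypergraphs. In *Proceedings of the 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing*, pages 3–12.

[13] Megiddo, N. (1988). On the complexity of polyhedral separability. *Discrete & Computational Geometry*, 3:325–337.

[14] Taylor, A. and Zwicker, W. (1995). Simple games and magic squares. *Journal of Combinatorial Theory, Series A*, 71:67–88.
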